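# Approximation power of the Dirac–Fourier and Haar–Walsh dictionaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gribonval and Nielsen proved that incoherent dictionaries satisfy an $\ell^\tau$ Bernstein inequality of order $m^{2\alpha}$, $\alpha=1/\tau-1/2$, whereas the order for an orthonormal basis is $m^\alpha$. They conjectured that this is sharp for unions of incoherent bases. We show that, for $1\le\tau<2$, neither order is correct for the classical Dirac–Fourier and Haar–Walsh pairs. On every finite abelian group and for every $0<\tau<2$, the order $m^{2\alpha}$ can be lowered by a power of $\log m$, with a constant independent of the group. Deleting a single atom can destroy this improvement. In the other direction, for $1\le\tau<2$, explicit examples show that the Bernstein exponent is at least $1.2326\,\alpha$ for the Haar–Walsh dictionary and is strictly larger than $\alpha$ for cyclic Dirac–Fourier dictionaries. In this range, combining the two bases therefore improves the approximation of some elements by a power of $m$, and Matching Pursuit misses this gain. The exact exponent is not determined.

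**Keywords:** Nonlinear approximation, Bernstein inequality, incoherent bases, Dirac–Fourier dictionary, Haar–Walsh dictionary, Matching Pursuit.

## 1. INTRODUCTION

A union of two orthonormal bases approximates a signal well when the signal is the sum of two parts, each sparse in one basis. It is less clear whether other signals benefit too, through cancellation between atoms of different bases. We study this question for the two standard pairs of incoherent bases [1, 2].

Let $\mathcal D=\{g_k\}$ be a union of two orthonormal bases $\mathcal B_1,\mathcal B_2$ of a complex Hilbert space $\mathcal H$. An *$m$-term expansion* is a linear combination of at most $m$ atoms, and $\sigma_m(f,\mathcal D)$ is the distance from $f$ to the set of such expansions. Throughout, $0<\tau<2$ and $\alpha:=1/\tau-1/2$. We put

$$|f|_\tau:=\inf\Big\{\|\mathbf c\|_\tau,\ f=\sum_k c_kg_k\Big\}.$$

The *sparseness class* $\mathcal H^\tau(\mathcal D)$ is defined by $|f|_\tau<\infty$, and the *approximation class* $A^\alpha(\mathcal D)$ by $\sum_m[m^\alpha\sigma_m(f,\mathcal D)]^\tau/m<\infty$. It is known [3, 4] that

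$$A^\alpha(\mathcal B_1)+A^\alpha(\mathcal B_2)=\mathcal H^\tau(\mathcal D)\subset A^\alpha(\mathcal D).\tag{1}$$

Converse embeddings come from Bernstein inequalities

$$|f|_\tau\le Cm^\gamma\|f\|\quad\text{for all $m$ and all $m$-term expansions } f.\tag{2}$$

Gribonval and Nielsen [5] obtained (2) with $\gamma=2\alpha$ for blockwise incoherent dictionaries. In the conclusion of [2] they conjectured that this is sharp for unions of incoherent bases, and noted that the inclusion in (1) would then be strict. The published version of [5] contains a specially built incoherent dictionary for which the exponent $2\alpha$ is optimal. At the other extreme, most Gaussian dictionaries of fixed redundancy admit $\gamma=\alpha$ [6]. To our knowledge, the literature does not decide where the full Dirac–Fourier and Haar–Walsh dictionaries lie between these two cases.

By a *blockwise Dirac–Fourier dictionary* we mean an orthogonal sum of Dirac–Fourier dictionaries of finite abelian groups. The Haar–Walsh dictionary is one of these, as recalled in Section 2. In Section 3 we prove that none of them attains the order $m^{2\alpha}$.

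THEOREM 1.1. *Let $\mathcal D$ be a blockwise Dirac–Fourier dictionary and $0<\tau<2$. Every $m$-term expansion satisfies*

$$|f|_\tau\le C_\tau\,\frac{m^{2\alpha}}{(\log_2 2m)^{\kappa}}\,\|f\|,\qquad\kappa=\min(\alpha,1/2),\tag{3}$$

*where $C_\tau$ depends only on $\tau$. For the Haar–Walsh dictionary one can take $\kappa=\alpha$.*

In Section 4 we construct examples that limit any further improvement. They also show that the inclusion in (1) is strict, and that Matching Pursuit [7] has the weakness anticipated in [2].

THEOREM 1.2. *Let $1\le\tau<2$. Let $\mathcal D$ be either*

- *the Haar–Walsh dictionary, with $\theta:=2-\frac34\log_23=0.8112\ldots$, or*
- *the blockwise Dirac–Fourier dictionary of the groups $\mathbb Z/2^j\mathbb Z$, $j\ge0$, with $\theta:=1-1/15000$.*

*Then* (2) *fails for every $\gamma<\alpha/\theta$. Moreover, there is an element $f\notin\mathcal H^\tau(\mathcal D)$ such that*

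$$\sigma_m(f,\mathcal D)=\mathcal O(m^{-\alpha/\theta}),$$

*while for some $c>0$ and all large $m$ the error after $m$ steps of Matching Pursuit is at least $cm^{-\alpha}$.*

Thus, if sharpness means that the order $m^{2\alpha}$ is attained, the conjecture of [2] is false for both classical pairs, although the gain it predicts does occur for $1\le\tau<2$. If sharpness means only that no exponent below $2\alpha$ is admissible, our results do not settle it for these pairs.

## 2. DIRAC–FOURIER DICTIONARIES

In this section we fix the notation and explain how lower bounds on $|f|_\tau$ are obtained.

### 2.1. Definitions

Let $G$ be an abelian group of order $N$. Its *Dirac–Fourier dictionary* $\mathcal D_G\subset\ell^2(G)$ consists of the spikes $\delta_x$, $x\in G$, and the normalized characters $e_\xi:=N^{-1/2}\xi$, $\xi\in\widehat G$. We write $\hat f(\xi):=\langle f,e_\xi\rangle$ and $U_xf(t):=f(t-x)$. The cardinality of a set $T$ is $|T|$, and

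$$V(T,\Omega):=\operatorname{span}\big(\{\delta_x,\ x\in T\}\cup\{e_\xi,\ \xi\in\Omega\}\big).$$

A blockwise Dirac–Fourier dictionary is the union of the $\mathcal D_{G_j}$ in a finite or countable sum $\bigoplus_j\ell^2(G_j)$. An atom common to both bases is counted twice.

EXAMPLE 1 (HAAR–WALSH). The normalized Haar functions $\psi_{j,k}$, $0\le k<2^j$, and the Walsh–Paley functions $w_n$ in $L^2(0,1)$ are related by

$$w_{2^j+l}=2^{-j/2}\sum_k w_l(k2^{-j})\,\psi_{j,k},\qquad0\le l<2^j.$$

As functions of the binary digits of $k$, the $w_l(k2^{-j})$ are the characters of $(\mathbb Z/2\mathbb Z)^j$. The union of the two systems is thus the blockwise Dirac–Fourier dictionary of these groups, with one more trivial block for the constants.

### 2.2. Flat vectors

We call a unit vector $h\in\ell^2(G)$ *$K$-flat* if $|\langle h,g\rangle|\le K/\sqrt N$ for every $g\in\mathcal D_G$. The atoms of any third basis that is perfectly incoherent with the first two are $1$-flat.

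LEMMA 2.1. *If $h$ is $K$-flat and $1\le\tau<2$, then every $f\in\ell^2(G)$ satisfies*

$$|f|_\tau\ge\frac{N^\alpha}{\sqrt2K}\,|\langle f,h\rangle|.$$

*Proof.* For any expansion $\mathbf c$ of $f$, Hölder's inequality gives

$$|\langle f,h\rangle|\le KN^{-1/2}\|\mathbf c\|_1\le KN^{-1/2}(2N)^{1-1/\tau}\|\mathbf c\|_\tau.\qquad\square$$

So the order $m^{2\alpha}$ would be attained if flat vectors could be written with $\mathcal O(\sqrt N)$ atoms. Coherence alone cannot rule this out. The next example, for which we claim no novelty, uses the Dirac comb identity of [8].

EXAMPLE 2 (ONE ATOM DELETED). In $\mathbb Z/P^2\mathbb Z$ we have $\sum_{k<P}\delta_{kP}=\sum_{k<P}e_{kP}$. After $e_0$ is deleted from the dictionary, it becomes an expansion with $m=2P-1$ terms. Its inner product with each remaining atom has modulus at most $1/P$, so in the smaller dictionary $|e_0|_1\ge P>m/2$.

Hence Theorem 1.1 cannot follow from an argument that also applies to subdictionaries. Our proof uses the translation invariance of the dictionary and the completeness of the Fourier basis.

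## 3. AN IMPROVED BERNSTEIN INEQUALITY

Once $m$ exceeds a constant multiple of $\sqrt N$, a set of $m$ spikes and sines can be very badly conditioned, even when $N$ is prime [9]. The given expansion of $f$ may then have huge coefficients, and we have to build another one. We place many translates of $f$ in a common space with few badly conditioned directions, expand each translate, and average.

Comparing a family of translates with a Hilbert–Schmidt dimension count goes back to Amrein and Berthier [10]. The greedy choice of translations below resembles the folding of Fourier supports used for parity decision trees [11].

### 3.1. Two lemmas

For $S\subset G$, $\Omega\subset\widehat G$ and $y\in G$ we put

$$r_S(y):=|S\cap(S+y)|,\qquad k_\Omega(y):=\frac1N\sum_{\xi\in\Omega}\xi(y).$$

The triangle inequality and the orthogonality of characters give

$$|k_\Omega(y)|\le\frac{|\Omega|}N,\qquad\sum_y|k_\Omega(y)|^2=\frac{|\Omega|}N.\tag{4}$$

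LEMMA 3.1. *For any $S$ and $\Omega$ there is a subspace $W\subset\ell^2(G)$ with*

$$\dim W\le4\sum_yr_S(y)\,|k_\Omega(y)|^2\tag{5}$$

*such that every unit vector $g\in V(S,\Omega)$ can be written as $g=a+b+w$, where $a$ is supported in $S$, $\hat b$ is supported in $\Omega$, $w\in W$, and*

$$\|a\|\le\sqrt2,\qquad\|b\|\le\sqrt2,\qquad\|w\|\le1.$$

*If $S+x=S$, then $U_xW=W$.*

*Proof.* Let $P$ be the orthogonal projector onto $\ell^2(S)$ and $Q$ the one onto the span of $\{e_\xi,\ \xi\in\Omega\}$. Let $\{u_i\}$ be an orthonormal basis of $\ell^2(S)$ consisting of eigenvectors of $PQP$, with eigenvalues $\lambda_i\in[0,1]$. The vectors $(I-Q)u_i$ are orthogonal, with squared norms $1-\lambda_i$. Define

$$W:=\operatorname{span}\{(I-Q)u_i,\ \lambda_i>1/2\}.$$

The matrix of $PQP$ is $(k_\Omega(s-t))_{s,t\in S}$, so

$$\dim W\le4\sum_i\lambda_i^2=4\sum_{s,t\in S}|k_\Omega(s-t)|^2,$$

which is (5).

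For $g\in V(S,\Omega)$ we have $(I-Q)g\in(I-Q)\ell^2(S)$. This gives an orthogonal decomposition

$$g=Qg+(I-Q)a+w,$$

with $w\in W$ and $a\in\operatorname{span}\{u_i,\ \lambda_i\le1/2\}$. For such an $a$ we have $\|Qa\|\le\|(I-Q)a\|\le1$, hence $\|a\|\le\sqrt2$. The vector $b:=Qg-Qa$ satisfies $\|b\|\le\|Qg\|+\|(I-Q)a\|\le\sqrt2$.

Finally, if $S+x=S$, then $U_x$ commutes with $P$ and $Q$ and therefore preserves $W$. □

LEMMA 3.2. *For every $T\subset G$ and every integer $d\ge1$ there is a nonempty set $X\subset G$ with $|X|\le2^{d-1}$ such that*

$$r_{T+X}(y)\le\frac{2|T||X|}d\qquad\text{for all }y\notin X-X.\tag{6}$$

*If $G=(\mathbb Z/2\mathbb Z)^n$, then $X$ can be chosen to be a subgroup.*

*Proof.* Start with $X_0=\{0\}$. If $X_i$ violates (6) at some $y\notin X_i-X_i$, put $X_{i+1}:=X_i\cup(X_i+y)$. Then $|X_{i+1}|=2|X_i|$ and

$$\frac{|T+X_{i+1}|}{|X_{i+1}|}=\frac{2|T+X_i|-r_{T+X_i}(y)}{2|X_i|}<\frac{|T+X_i|}{|X_i|}-\frac{|T|}d.$$

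This ratio starts at $|T|$ and cannot become negative. Hence one of $X_0,\dots,X_{d-1}$ satisfies (6). In $(\mathbb Z/2\mathbb Z)^n$ every $X_i$ is a subgroup. □

### 3.2. Stable expansions

From now on we write $s(m):=m^2/\log_2(2m)$. The ratio $s(m)/m$ is nondecreasing on the positive integers, and it is at least $1$.

THEOREM 3.3. *Let $\mathcal D$ be a blockwise Dirac–Fourier dictionary. Every $m$-term expansion $f$ has a representation $\mathbf c$ with at most $2m^2$ nonzero coefficients such that*

$$\|\mathbf c\|_2\le3\|f\|,\qquad\|\mathbf c\|_1\le8\sqrt{s(m)}\,\|f\|.\tag{7}$$

*If all the groups are of the form $(\mathbb Z/2\mathbb Z)^n$, this representation also has at most $20\,s(m)$ nonzero coefficients.*

*Proof.* Consider first a single group $G$. Let $f\in V(T,\Omega)$ with $|T|+|\Omega|\le m$ and $\|f\|=1$. Put $L:=\log_2(2m)$ and $s:=s(m)=m^2/L$.

If $N\ge m^2$, the matrix of inner products between the selected spikes and characters has norm at most $(|T||\Omega|/N)^{1/2}\le1/2$. The given expansion then satisfies $\|\mathbf c\|_2\le\sqrt2$ and $\|\mathbf c\|_1\le\sqrt{2m}$, which is enough. If $N\le s$, the expansion of $f$ in the Dirac basis has all the required properties. We may therefore assume

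$$m^2/L<N<m^2.\tag{8}$$

In this range every representation has at most $2N\le2m^2$ terms.

*Step 1: the translations.* Apply Lemma 3.2 with $d=\lceil L/4\rceil$, so that $|X|\le2^{L/4}$. Put $S:=T+X$ and let $W$ be given by Lemma 3.1. In the sum (5) we use (6) outside $X-X$, and the bound $r_S\le|T||X|$ on the at most $|X|^2$ points of $X-X$. With (4) this yields

$$\frac{N\dim W}{|X|}\le4|T||\Omega|\left(\frac8L+\frac{|X|^2|\Omega|}N\right).$$

We have $4|T||\Omega|\le m^2$. From (8) and $m=2^{L-1}$ we also get

$$\frac{|X|^2|\Omega|}N\le2L\,2^{-L/2}\le\frac{10}L,$$

because $L^22^{-L/2}\le5$ for all $L>0$. Using $L2^{-3L/4}\le1$ for the second estimate, we obtain

$$\frac{N\dim W}{|X|}\le18s,\qquad|S|+|\Omega|\le m|X|\le2s.\tag{9}$$

*Step 2: averaging.* For each $x\in X$, the unit vector $U_xf$ belongs to $V(S,\Omega)$. Write $U_xf=a_x+b_x+w_x$ as in Lemma 3.1. Then $f=a+b+w$, where

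$$a:=\frac1{|X|}\sum_{x\in X}U_{-x}a_x,\qquad b:=\frac1{|X|}\sum_{x\in X}U_{-x}b_x,\qquad w:=\frac1{|X|}\sum_{x\in X}U_{-x}w_x.$$

We expand $a$ in the Dirac basis and $b+w$ in the Fourier basis. The resulting coefficients satisfy $\|\mathbf c\|_2^2\le2+(\sqrt2+1)^2<9$. Translations preserve the $\ell^1$ norm of the coefficients in each basis. By the Cauchy–Schwarz inequality for each $a_x$ and $\hat b_x$, and by (9),

$$\|a\|_1+\|\hat b\|_1\le\sqrt{2|S|}+\sqrt{2|\Omega|}\le2\sqrt{2s}.\tag{10}$$

*Step 3: the badly conditioned part.* Choose $h$ with $\|\hat h\|_\infty\le1$ and $\langle w,h\rangle=\|\hat w\|_1$. Every unit vector $v$ satisfies

$$\sum_{x\in G}|\langle v,U_xh\rangle|^2=N\sum_\xi|\hat v(\xi)|^2|\hat h(\xi)|^2\le N.$$

Let $P_W$ be the orthogonal projector onto $W$. Summing over an orthonormal basis of $W$ gives $\sum_{x\in G}\|P_WU_xh\|^2\le N\dim W$. Since $w_x\in W$ and $\|w_x\|\le1$,

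$$\|\hat w\|_1=\frac1{|X|}\sum_{x\in X}\langle w_x,U_xh\rangle\le\frac1{|X|}\sum_{x\in X}\|P_WU_xh\|\le\left(\frac{N\dim W}{|X|}\right)^{1/2}\le3\sqrt{2s}.$$

Together with (10), this gives $\|\mathbf c\|_1\le5\sqrt{2s}\le8\sqrt s$.

*Step 4: the Walsh case.* If $G=(\mathbb Z/2\mathbb Z)^n$, then $X$ is a subgroup and both $S$ and $W$ are invariant under $X$. Hence $a$ is supported in $S$ and $w\in W$.

Each joint eigenspace of the operators $U_x$, $x\in X$, is spanned by $N/|X|$ characters of $G$. The invariant space $W$ is the sum of its intersections with these eigenspaces, and at most $\dim W$ of the intersections are nonzero. By (9), $\hat w$ has at most $18s$ nonzero entries. So $\mathbf c$ has at most $|S|+|\Omega|+18s\le20s$ nonzero entries.

*Step 5: several blocks.* Write $f=\sum_jf_j$, where $f_j$ uses $m_j\ge1$ atoms of the $j$-th block and $\sum_jm_j\le m$. Expand each $f_j$ as above. We have

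$$\sum_j\|f_j\|^2=\|f\|^2,\qquad\sum_jm_j^2\le m^2,\qquad\sum_js(m_j)\le s(m).$$

All the claims follow, the $\ell^1$ bound by the Cauchy–Schwarz inequality. □

### 3.3. Consequences

*Proof of Theorem 1.1.* Let $\mathbf c$ be given by Theorem 3.3. For $1\le\tau<2$ use $\|\mathbf c\|_\tau\le\|\mathbf c\|_1^{2\alpha}\|\mathbf c\|_2^{1-2\alpha}$. For $\tau<1$ use $\|\mathbf c\|_\tau\le(2m^2)^{1/\tau-1}\|\mathbf c\|_1$. For the Haar–Walsh dictionary use $\|\mathbf c\|_\tau\le(20s(m))^\alpha\|\mathbf c\|_2$. □

The next corollary shows that $o(\sqrt{N\log N})$ spikes and sines capture a vanishing part of the energy of a flat vector, however large their coefficients are.

COROLLARY 1. *If $h\in\ell^2(G)$ is $K$-flat, then*

$$\sigma_m(h,\mathcal D_G)^2\ge1-\frac{64K^2m^2}{N\log_2(2m)}.$$

*Proof.* Let $f$ be the orthogonal projection of $h$ onto the span of any $m$ atoms. By (7), $\|f\|^2=\langle f,h\rangle\le8K\sqrt{s(m)/N}\,\|f\|$. Now use $\|h-f\|^2=1-\|f\|^2$. □

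COROLLARY 2. *Let $\mathcal D$ be the Haar–Walsh dictionary and $0<\tau\le1$. If $\sigma_m(f,\mathcal D)=\mathcal O(m^{-2\alpha}(\log m)^{-\beta})$ for some $\beta>1/2$, then $f\in\mathcal H^\tau(\mathcal D)$.*

*Proof.* Choose $2^j$-term approximants $f_j$ with $\|f-f_j\|=\mathcal O(2^{-2\alpha j}j^{-\beta})$. Theorem 1.1 gives $|f_{j+1}-f_j|_\tau^\tau=\mathcal O(j^{-(\alpha+\beta)\tau})$. This is summable since $(\alpha+\beta)\tau>1$, so the corresponding representations add up in $\ell^\tau$. □

The same argument based on (2) with $\gamma=2\alpha$ requires $\beta>1/\tau$.

## 4. SHORT EXPANSIONS OF FLAT VECTORS

We now show that some flat vectors can be represented, or closely approximated, with $\mathcal O(N^\theta)$ atoms for some $\theta<1$. The idea of interpolating a sign pattern on the typical values of a digit sum is due to Alman and Williams [12], who used it to prove that Walsh matrices are not rigid. Dvir and Liu [13] extended non-rigidity to cyclic groups. There their saving in rank is smaller than any power of $N$, whereas we need a power saving in both bases at once.

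### 4.1. The Walsh case

For $x\in\{0,1\}^n$ let $\omega(x)$ be the number of ones in $x$. The following is a balanced version of the interpolation argument of [12].

THEOREM 4.1. *Let $G=(\mathbb Z/2\mathbb Z)^n$, $N=2^n$ and $\theta=2-\frac34\log_23$. The chirp $h(x):=N^{-1/2}\,\mathrm i^{\omega(x)}$ is $1$-flat and is an exact linear combination of at most $4N^\theta$ atoms of $\mathcal D_G$.*

*Proof.* Identify $\xi\in\{0,1\}^n$ with the character $(-1)^{\xi\cdot x}$. Then

$$\hat h(\xi)=N^{-1}(1-\mathrm i)^{\omega(\xi)}(1+\mathrm i)^{n-\omega(\xi)},$$

so $h$ is $1$-flat.

Put $r:=\lfloor n/4\rfloor$ and $T:=\{x,\ \omega(x)\le r\text{ or }\omega(x)\ge n-r\}$. Since $\theta$ is the binary entropy of $1/4$, the entropy bound for binomial sums gives $|T|\le2N^\theta$. It suffices to prove that $h\in V(T,T)$.

Let $v$ be the component of $h$ orthogonal to $V(T,T)$. Both $v$ and $\hat v$ vanish on $T$. Since $h$ and $V(T,T)$ are invariant under permutations of the $n$ coordinates, $v(x)$ depends only on $\omega(x)$. By Fourier inversion,

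$$p(z):=\sum_xv(x)z^{\omega(x)}=N^{-1/2}\sum_\xi\hat v(\xi)(1-z)^{\omega(\xi)}(1+z)^{n-\omega(\xi)}.$$

The first expression shows that $\deg p\le n-r-1$ and that $z^{r+1}$ divides $p$. The second shows that $(1-z)^{r+1}(1+z)^{r+1}$ divides $p$. As $3(r+1)>n-r-1$, we get $p=0$, hence $v=0$. □

### 4.2. The cyclic case

For cyclic groups we use the Rudin–Shapiro sequence in place of the chirp. For an integer $t=\sum_jt_j2^j$ with digits $t_j\in\{0,1\}$, let $\phi(t):=\sum_jt_jt_{j+1}$. Rudin [14] proved that

$$\Big|\sum_{0\le t<N}(-1)^{\phi(t)}e^{2\pi\mathrm i\vartheta t}\Big|\le5\sqrt N\qquad\text{for all $N\ge1$ and all real }\vartheta.$$

The vector $h(t):=N^{-1/2}(-1)^{\phi(t)}$, $0\le t<N$, is therefore $5$-flat in $\ell^2(\mathbb Z/N\mathbb Z)$.

We need two Fourier estimates. The kernel $E_M(\vartheta):=M^{-1}\sum_{0\le t<M}e^{2\pi\mathrm i\vartheta t}$ satisfies

$$\sum_{0\le l<M}|E_M(\vartheta+l/M)|\le3+\ln M.\tag{11}$$

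Indeed, $|E_M(\vartheta)|\le\min\big(1,1/(2M\operatorname{dist}(\vartheta,\mathbb Z))\big)$, and for each integer $q\ge0$ at most two of the points $\vartheta+l/M$ have their distance to $\mathbb Z$ in $[q/M,(q+1)/M)$.

The second estimate is of the kind used for Walsh functions by Bourgain [15]. For a function $F$ on $\{0,\dots,2^n-1\}$, let

$$\|F\|_A:=\sum_{0\le k<2^n}\Big|2^{-n}\sum_tF(t)e^{-2\pi\mathrm ikt/2^n}\Big|.$$

LEMMA 4.2. *Let $R$ be an integer and $J\subset\{0,\dots,n-1\}$ with $|J|<R$. Then $\big\|\prod_{j\in J}t_j\big\|_A\le(3+n/R)^R$.*

*Proof.* The $k$-th term of the sum is $\prod_j\mu_j(k)$, where $\mu_j(k)=1/2$ for $j\in J$ and $\mu_j(k)=|E_2(2^{j-n}k)|$ otherwise. The factor $\mu_j$ depends only on the lowest $n-j$ binary digits of $k$. We sum over the digits of $k$, starting with the most significant.

An index $j\in J$ accounts for one digit and contributes $2\cdot\frac12=1$. A maximal run $\{a,\dots,a+q-1\}$ of indices outside $J$ accounts for $q$ digits, which occur in no factor of larger index. The product of the factors of this run is $|E_{2^q}(2^{a-n}k)|$. As its $q$ digits vary, $2^{a-n}k$ runs through $2^q$ equally spaced points modulo $1$. By (11), the run contributes at most $3+q$, whatever the lower digits are.

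There are at most $R$ runs, of total length at most $n$. After adding empty runs if necessary, we conclude by the arithmetic–geometric mean inequality. □

THEOREM 4.3. *For every sufficiently large integer $N$, the Rudin–Shapiro vector $h\in\ell^2(\mathbb Z/N\mathbb Z)$ is within distance $N^{-0.07}$ of a linear combination of at most $N^{1-1/15000}$ atoms of $\mathcal D_{\mathbb Z/N\mathbb Z}$.*

*Proof.* Choose $n$ with $2^{n-1}<N\le2^n$. Put $d:=\lfloor n/50\rfloor$ and $k_0:=\lfloor(n-1)/4-d/2\rfloor$, and define

$$F(t):=(-1)^{k_0}\sum_{k=0}^d(-2)^k\binom{\phi(t)-k_0}k,\qquad0\le t<2^n.$$

By the binomial theorem, $F(t)=(-1)^{\phi(t)}$ whenever $k_0\le\phi(t)\le k_0+d$. Let $u(t):=N^{-1/2}F(t)$ for $0\le t<N$. We represent $h-u$ with spikes and approximate $u$ with sines.

*The spikes.* If $h(t)\ne u(t)$, then $|\phi(t)-(n-1)/4|>d/2$. For independent uniform digits, $\phi$ has mean $(n-1)/4$, and changing one digit changes it by at most $2$. McDiarmid's inequality [16] therefore bounds the probability of a deviation of at least $\lambda$ by $2e^{-\lambda^2/(2n)}$. For large $N$, the number of nonzero entries of $h-u$ is thus at most

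$$2^{n+1}e^{-d^2/(8n)}\le N^{1-7\cdot10^{-5}},\tag{12}$$

since $1/(20000\ln2)>7\cdot10^{-5}$.

*The sines.* Vandermonde's identity gives

$$\binom{\phi-k_0}k=\sum_{l=0}^k\binom\phi l\binom{-k_0}{k-l}.$$

The function $\binom\phi l$ is the $l$-th elementary symmetric polynomial in the $n-1$ products $t_jt_{j+1}$. It is thus a sum of at most $\binom nl$ monomials, each involving at most $2d$ digits. For large $n$ we have $k_0\ge1$ and $k_0+d\le n$, so

$$\left|\binom{-k_0}{k-l}\right|=\binom{k_0+k-l-1}{k-l}\le\binom n{k-l}.$$

Hence $F$ is a combination of such monomials whose coefficients have absolute sum at most $\sum_{k\le d}2^k\binom{2n}k\le(4en/d)^d$. Lemma 4.2 with $R=2d+1$ gives

$$\frac1n\log_2\|F\|_A\le\frac{\log_2(200e)+2\log_228}{50}+o(1)<0.375$$

for large $n$. Applying (11) with $M=N$ to each exponential in the Fourier expansion of $F$, we get

$$\|\hat u\|_1\le(3+\ln N)\|F\|_A\le N^{0.38}.$$

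Let $u'$ keep the $\lceil N^{0.9}\rceil$ largest Fourier coefficients of $u$. Each discarded coefficient has modulus at most $N^{-0.9}\|\hat u\|_1$, so $\|u-u'\|\le N^{-0.45}\|\hat u\|_1\le N^{-0.07}$. By (12), the vector $(h-u)+u'$ has the required number of terms. □

### 4.3. Gain in approximation power

*Proof of Theorem 1.2.* In both dictionaries the $j$-th block has dimension $2^j$. By Theorems 4.1 and 4.3, for all $j$ beyond some $j_0$ this block contains a $5$-flat vector $h_j$ and a unit vector $f_j$ with at most $4\cdot2^{\theta j}$ terms such that $|\langle f_j,h_j\rangle|\ge1/2$. Lemma 2.1 gives

$$|f_j|_\tau\ge2^{\alpha j}/15.$$

Hence (2) forces $\gamma\theta\ge\alpha$.

Now let $f:=\sum_{j\ge j_0}2^{-\alpha j}f_j$. The blocks are orthogonal, so

$$|f|_\tau^\tau=\sum_{j\ge j_0}2^{-\alpha j\tau}|f_j|_\tau^\tau=\infty.$$

The partial sum up to index $J$ has $\mathcal O(2^{\theta J})$ terms and error $\mathcal O(2^{-\alpha J})$. Therefore $\sigma_m(f,\mathcal D)=\mathcal O(m^{-\alpha/\theta})$.

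Finally, let $f^{(m)}=\sum_{i\le m}c_ig_{k_i}$ be produced by $m$ steps of Matching Pursuit, where $c_i$ is the inner product of the current residual with the selected atom. Step $i$ changes the residual only in the block of $g_{k_i}$, and lowers its squared norm there by $|c_i|^2$. The steps spent in block $j$ thus satisfy $\sum|c_i|^2\le2^{-2\alpha j}$, and

$$|\langle f^{(m)},h_j\rangle|\le5\sqrt{m2^{-j}}\;2^{-\alpha j}.$$

For large $m$, choose $j$ with $400m\le2^j<800m$. Then

$$\|f-f^{(m)}\|\ge|\langle f-f^{(m)},h_j\rangle|\ge\Big(\frac12-\frac14\Big)2^{-\alpha j}\ge\frac14(800m)^{-\alpha}.\qquad\square$$

The last argument does not use the rule by which atoms are selected, so it also covers the weak variants of plain Matching Pursuit. Combining Theorem 1.2 with (1) gives the gain predicted in [2].

COROLLARY 3. *For $0<\alpha\le1/2$ there is a function in $L^2(0,1)$ that can be approximated at the rate $m^{-1.2326\,\alpha}$ with Haar and Walsh functions together, but is not the sum of an element of $A^\alpha(\mathrm{Haar})$ and an element of $A^\alpha(\mathrm{Walsh})$.*

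## 5. CONCLUSION

For $1\le\tau<2$, the classical pairs of incoherent bases lie strictly between orthonormal bases and the worst incoherent dictionaries. For the Haar–Walsh dictionary and $\tau=1$, the supremum of $|f|_1/\|f\|$ over $m$-term expansions lies between $c\,m^{0.616}$ and $8m/\sqrt{\log_22m}$, where the general theory gives only the orders $m^{1/2}$ and $m$.

It remains open whether the logarithmic saving can be replaced by a power of $m$. There is some evidence that it can. Cao, Qi and Wang [17, Theorem 1.2] proved that if changing at most $N^{1+b}$ entries of the Walsh matrix leaves rank at most $N^a$, with $0\le a,b\le1$, then $b\ge\sqrt{1-a^2}-o(1)$. For the chirp of Theorem 4.1, the matrix $(h(x+y))_{x,y}$ is a Walsh matrix with rescaled rows and columns. An exact $m$-term expansion of $h$ writes it as a matrix with at most $mN$ nonzero entries plus a matrix of rank at most $m$, so $m\ge N^{1/\sqrt2-o(1)}$.

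Shorter exact expansions of this chirp therefore cannot raise the factor $1.2326$ above $\sqrt2$. This gives no upper bound on the Bernstein exponent, which must account for approximate expansions of all flat vectors.

## REFERENCES

1. D. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Inform. Theory* **47**, pp. 2845–2862, 2001.
2. R. Gribonval and M. Nielsen, "Approximation with highly redundant dictionaries," in *Wavelets: Applications in Signal and Image Processing X*, *Proc. SPIE* **5207**, 2003.
3. R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.* **5**, pp. 173–187, 1996.
4. R. Gribonval and M. Nielsen, "Nonlinear approximation with dictionaries. I. Direct estimates," *J. Fourier Anal. Appl.* **10**, pp. 51–71, 2004.
5. R. Gribonval and M. Nielsen, "Nonlinear approximation with dictionaries. II. Inverse estimates," *Constr. Approx.* **24**, pp. 157–173, 2006.
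6. R. Gribonval and M. Nielsen, "The restricted isometry property meets nonlinear approximation with redundant frames," *J. Approx. Theory* **165**, pp. 1–19, 2013.
7. S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.* **41**, pp. 3397–3415, 1993.
8. D. Donoho and P. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.* **49**, pp. 906–931, 1989.
9. A. S. Bandeira, M. E. Lewis, and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," arXiv:1504.01014, 2015.
10. W. O. Amrein and A. M. Berthier, "On support properties of $L^p$-functions and their Fourier transforms," *J. Funct. Anal.* **24**, pp. 258–267, 1977.
11. A. Shpilka, A. Tal, and B. L. Volk, "On the structure of Boolean functions with small spectral norm," *Comput. Complexity* **26**, pp. 229–273, 2017.
12. J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," in *Proc. 49th ACM Symposium on Theory of Computing*, pp. 641–652, 2017.
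13. Z. Dvir and A. Liu, "Fourier and circulant matrices are not rigid," *Theory of Computing* **16**(20), 2020.
14. W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.* **10**, pp. 855–859, 1959.
15. J. Bourgain, "Möbius–Walsh correlation bounds and an estimate of Mauduit and Rivat," *J. Anal. Math.* **119**, pp. 147–163, 2013.
16. C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, pp. 148–188, Cambridge Univ. Press, 1989.
17. Y. Cao, H. Qi, and H. Wang, "Separating $\mathsf{PH}^{\mathrm{cc}}$ from $\mathsf{PSPACE}^{\mathrm{cc}}$ via Walsh–Hadamard rigidity," arXiv:2612.21418, 2026.
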